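# Unbiased Monte Carlo with rough likelihoods: convergence and coupling of the pCN algorithm from a fixed starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unbiased estimators of Agapiou, Roberts and Vollmer run the preconditioned Crank–Nicolson (pCN) algorithm from a fixed point, sending the number of steps and the dimension to infinity together. Their analysis rests on Lipschitz continuity of the log-likelihood. We ask how much regularity is needed. We show that pCN on a Hilbert space has a unique invariant probability measure for every finite measurable log-likelihood which defines a posterior. If the log-likelihood is continuous at prior-almost every point, the chain converges to the posterior, from any point and along any diverging sequence of times and dimensions, if and only if its acceptance probabilities do not degenerate. For bounded log-likelihoods, chains driven by the same random numbers synchronise under a Dini condition on an averaged modulus of continuity, and this condition is sharp. We obtain unbiased estimators with finite variance and finite expected cost for discontinuous likelihoods, including level set models. For the moduli $\log^{-\gamma}(1/h)$, with cost counted in steps, the estimator works when $\gamma>1$, while for $\gamma<1$ it can fail for every Markovian coupling.

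## 1. Introduction

Markov chain Monte Carlo is usually started from a convenient point, such as the prior mean. In finite dimensions this is harmless, since an irreducible Metropolis chain forgets every starting point, whatever the regularity of its target [21]. That argument is not available in function space. The pCN chain [8] started at the mean of a Gaussian prior is singular to the posterior at every finite time. A spectral gap does not help, because it allows a null set of exceptional starting points.

This matters for the unbiased estimators of Agapiou, Roberts and Vollmer [1]. Their level $i$ runs pCN from a fixed point for $a_i$ steps in dimension $j_i$. The expectation of the estimator is thus a diagonal limit, in which the dimension may grow exponentially with time. In [1], a Lipschitz assumption on the potential (the negative log-likelihood) serves both to identify this limit and to control the variance. Many potentials, for instance those of level set inversion [15], are not even continuous. It is natural to ask whether the estimator then aims at the right value, and at what regularity its variance gets out of control.

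These turn out to be separate questions. We show that:

- uniqueness of the invariant measure needs no regularity (Theorem 2.1);
- the diagonal limit is correct for almost everywhere continuous potentials, unless the chain gets stuck (Theorem 2.3);
- for bounded potentials, the coupling of [1] succeeds under an averaged Dini condition, and gives unbiased estimators under slightly more (Theorems 3.3 and 3.4);
- the Dini condition is sharp, and at lower logarithmic regularity no Markovian coupling can rescue the estimator (Theorems 4.1 and 4.2).

### 1.1. Overview of existing results

Hairer, Stuart and Vollmer [13] proved uniqueness of the invariant measure and convergence of pCN from every point for Lipschitz and suitable locally Lipschitz potentials, under a lower bound on acceptance probabilities. They used the weak Harris theorem of [12]. Durmus, Fort and Moulines [10] obtained subgeometric rates for Hölder potentials. We know of no such result for merely continuous or discontinuous potentials. Dimension-free $L^2$ spectral gaps are known under other assumptions [2, 16, 22], but concern absolutely continuous initial laws. The later debiasing theory of [14] assumes a compact state space, uniform ergodicity and Lipschitz regularity of the kernels.

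Since pCN applies a random contraction with a state-dependent probability, it resembles an iterated function system with place-dependent probabilities. Dini conditions are classical in that setting [3, 9], where continuity alone does not give a unique invariant measure [5, 20]. We find that for pCN the Dini condition governs the coupling but is not needed for uniqueness or convergence.

The reason is Gaussian hypercontractivity [17]. We attach to the chain a second process, which starts from a prior draw and copies all accept/reject decisions. At acceptance times this process has a uniformly integrable density, with bounds that do not depend on the potential (Lemma 6.1). The construction is related to the generalised couplings of [12]. Absolute continuity of invariant measures has a precedent for perturbed Ornstein–Uhlenbeck diffusions [4].

We also borrow the use of regeneration times from [7], a multiscale inequality in the style of [11], and the use of the rejection atom for lower bounds, as in [6].

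### 1.2. Notation

We write $\nu(\psi)=\int\psi\,d\nu$, and $\|\cdot\|_{L^p}$ for norms with respect to the prior. For a random variable, $\|\Delta\|_2=(\mathbb E|\Delta|^2)^{1/2}$. Positive constants $c,C$ may change from line to line, and $\lesssim$ hides such a constant. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$.

### 1.3. Organisation of the paper

Section 2 treats convergence, section 3 coupling and unbiased estimation, and section 4 sharpness. Section 5 concludes. The proofs are collected in section 6.

## 2. Convergence of the pCN algorithm from a fixed starting point

### 2.1. Setup

Let $\mathcal X$ be a Hilbert space with orthonormal basis $(e_\ell)_{\ell\ge1}$ and coordinates $x_\ell=\langle x,e_\ell\rangle$. Under the prior $\mu_0$, the coordinates are independent centred Gaussians with positive summable variances $\lambda_\ell$. The potential $g:\mathcal X\to\mathbb R$ is Borel with $\mu_0(e^{-g})<\infty$, and the target is $\mu\propto e^{-g}\mu_0$. Let $\Pi_j$ project onto the first $j$ coordinates, with $\Pi_\infty$ the identity.

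Fix $\rho\in(0,1)$ and put $\sigma=\sqrt{1-\rho^2}$. Let $\xi_n\sim\mu_0$ and $U_n\sim\mathrm U[0,1]$ be independent. The pCN chain $X=X^j$ in dimension $j\le\infty$ starts at $\Pi_jx_0$. At step $n$ it proposes
$$X_n'=\rho X_{n-1}+\sigma\Pi_j\xi_n,$$
and accepts if $U_n\le\alpha(X_{n-1},X'_n)$, where $\alpha(x,z)=1\wedge e^{g(x)-g(z)}$. Otherwise it stays where it is. Its acceptance probability at $x$ is
$$A_j(x)=\mathbb E\,\alpha(x,\rho x+\sigma\Pi_j\xi_1)>0.$$
For $j=\infty$ we write $A=A_\infty$ and denote the transition kernel by $P$. It is reversible with respect to $\mu$.

The estimator of [1] is defined as follows. Choose integers $1\le a_0<a_1<\cdots$ and nondecreasing dimensions $j_i\to\infty$, where $j_i=\infty$ is allowed. At level $i$, start a chain $\mathcal T^i$ in dimension $j_i$ at time $-a_i$, and a chain $\mathcal B^i$ in dimension $j_{i-1}$ at time $-a_{i-1}$. The *basic coupling* drives both with the same $(\xi_n,U_n)$. Different levels are independent. Set $\Delta_0=f(\mathcal T^0_0)$ and
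$$\Delta_i=f(\mathcal T^i_0)-f(\mathcal B^i_0),\qquad Z=\sum_{i=0}^N\frac{\Delta_i}{\mathbb P(N\ge i)},$$
where $N$ is independent of the $\Delta_i$. By [1, Proposition 1.1], which is due to Rhee and Glynn (see [18]), the condition
$$\sum_{i\le l}\frac{\|\Delta_i\|_2\|\Delta_l\|_2}{\mathbb P(N\ge i)}<\infty\tag{2.1}$$
implies that $Z$ has finite variance and that
$$\mathbb EZ=\lim_{i\to\infty}\mathbb Ef(X^{j_i}_{a_i}).\tag{2.2}$$
If level $i$ costs $t_i$, the expected cost is $\sum_it_i\mathbb P(N\ge i)$.

### 2.2. Main results

The first result requires no further assumption on $g$.

**Theorem 2.1.** *The measure $\mu$ is the only invariant probability measure of $P$.*

Convergence from a given point needs a little more.

**Assumption 2.2.** The potential $g$ is continuous at $\mu_0$-almost every point.

**Theorem 2.3.** *Suppose that Assumption 2.2 holds. Let $x_0\in\mathcal X$, $a_i\to\infty$ and $j_i\to\infty$ be arbitrary. Then the following are equivalent:*

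1. *the law of $X^{j_i}_{a_i}$ converges weakly to $\mu$;*
2. *the random variables $1/A_{j_i}(X^{j_i}_{a_i})$ are tight.*

No relation between $a_i$ and $j_i$ is required. The second condition can be checked from the size of $g$ alone.

**Corollary 2.4.** *Suppose that Assumption 2.2 holds, that $g$ is bounded on bounded sets, and that either*

1. *$|g(x)|=o(\|x\|^2)$ as $\|x\|\to\infty$; or*
2. *there are $C,R_1,R_2>0$ such that $g(z)\le g(x)+C$ whenever $\|x\|\ge R_1$ and $\|z-\rho x\|\le R_2$.*

*Then the law of $X^{j_i}_{a_i}$ converges weakly to $\mu$ for all $x_0$ and all $a_i,j_i\to\infty$. In particular, the limit in (2.2) is $\mu(f)$ for every bounded, $\mu_0$-almost everywhere continuous $f$.*

The second alternative is [1, Assumption 5.1] with its Lipschitz requirement removed.

**Remark 2.5.** Assumption 2.2 cannot be dropped. Take $x_0=0$ and $j=\infty$. Every state and proposal then lies in the $\mu_0$-null set
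$$\Big\{x:\lim_{k\to\infty}k^{-1}\sum_{\ell\le k}x_\ell^2/\lambda_\ell<1\Big\}.$$
Let $g$ equal a bounded continuous nonconstant function $\tilde g$ on this set, and vanish elsewhere. Then $\mu=\mu_0$, but by Corollary 2.4 the chain converges to the measure with potential $\tilde g$.

## 3. Unbiased estimation for discontinuous potentials, using the basic coupling

### 3.1. Setup

In this section $g$ is bounded, so that $\alpha\ge\alpha_\star:=e^{\inf g-\sup g}$. For a Borel function $\psi$, define
$$o_\psi(x,h)=1\wedge\sup_{\|y-x\|<h}|\psi(y)-\psi(x)|,\qquad \omega_\psi(h)=\int o_\psi(x,h)\,\mu_0(dx).$$
This is a Gaussian version of the averaged modulus of continuity of [19]. The integrand is Borel, since suprema and infima over open balls are semicontinuous in the centre.

**Example 3.1 (classification).** Suppose that $g$ depends only on the signs of finitely many nonzero continuous linear functionals. Each of these has a bounded density under $\mu_0$, so $\omega_g(h)\lesssim h$.

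**Example 3.2 (level sets).** Let $\mathcal X=L^2(D)$ for a bounded domain $D$, and suppose that the pointwise prior variance is bounded below. Let $g(x)=G(\{x>0\})$, where $|G(E)-G(E')|\lesssim|E\triangle E'|^s$ for some $s\in(0,1]$. We have
$$|\{x>0\}\triangle\{y>0\}|\le|\{|x|\le\eta\}|+\eta^{-2}\|x-y\|^2,$$
and the first term on the right has prior mean $O(\eta)$. Taking $\eta=h^{2/3}$ gives $\omega_g(h)\lesssim h^{2s/3}$.

### 3.2. Main results

Let $S$ be a stationary chain with kernel $P$, driven by the same $(\xi_n,U_n)$ as $X^\infty$.

**Theorem 3.3.** *Let $g$ be bounded, with*
$$\int_0^1\frac{\omega_g(h)}h\,dh<\infty.\tag{3.1}$$
*Then almost surely, for every $R$, the quantity $\sup_{\|x_0\|\le R}\|X^\infty_n-S_n\|$ tends to zero exponentially fast.*

We next consider two versions of the estimator. The first works in the full state space and counts steps, as in [1, section 3]. The second also pays for the dimension, as in [1, section 5].

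**Theorem 3.4.** *Let $g$ and $f$ be bounded, let $x_0$ be arbitrary, and use the basic coupling. In each of the following cases, the $a_i$ and the law of $N$ can be chosen so that $Z$ is unbiased for $\mu(f)$, with finite variance and finite expected cost.*

1. *We have $j_i=\infty$ and $t_i\lesssim a_i$, the function $f$ is Lipschitz, and $\omega_g(h)\lesssim\log^{-\gamma}(1/h)$ as $h\to0$, for some $\gamma>1$.*
2. *We have $j_i=2^i$, $t_i\lesssim a_ij_i^\theta$ and $\lambda_\ell\lesssim\ell^{-2a}$, and for some $\beta>0$,*
$$\omega_g(h)+\int o_f(x,h)^2\mu_0(dx)\lesssim h^\beta,\qquad \beta\,(a-\tfrac12)>\theta\ge0.$$

For Example 3.1 and observables of the same type, the last condition reads $a>\theta+\frac12$. This is the condition obtained in [1, Theorem 5.3] for Lipschitz potentials, so these discontinuities require no extra smoothness of the prior.

## 4. Sharpness of the regularity assumptions

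Condition (3.1) cannot be weakened, even if $\omega_g$ is replaced by the uniform modulus of continuity.

**Theorem 4.1.** *Let $\omega$ be nondecreasing on $(0,1]$, with $\omega(0+)=0$, $\omega(h)\ge\sqrt h$ and $\int_0^1\omega(h)h^{-1}dh=\infty$. There is a bounded potential, with $|g(x)-g(y)|\lesssim\omega(\|x-y\|)$ for $\|x-y\|\le1$, which has the following property. Any two pCN chains in the basic coupling, started at points with different first coordinates, satisfy*
$$\limsup_n\|X_n-Y_n\|\ge\tfrac12\quad\text{almost surely.}$$

One may hope to do better with another coupling, as [1, Algorithm 1] allows. Call a coupling *Markovian* if, given the past of both chains, each moves according to $P$. The coupling may depend on the time and on the level.

**Theorem 4.2.** *Let $\lambda_\ell=\ell^{-2a}$ with $a>\frac12$, and let $0<\gamma<1$. There are a bounded potential with*
$$|g(x)-g(y)|\lesssim\log^{-\gamma}(1/\|x-y\|)\qquad(\|x-y\|\le\tfrac12)$$
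*and a bounded Lipschitz function $f:\mathcal X\to\mathbb R^k$ with the following property. Take $x_0=0$ and $j_i=\infty$. For every Markovian coupling, every sequence $(a_i)$ and every law of $N$, either $\mathbb E|Z|^2=\infty$ or the expected number of steps is infinite.*

This chain has an $L^2$ spectral gap, and by Corollary 2.4 it converges from every point. The theorem concerns the estimator $Z$, and does not exclude unbiased estimation by other means.

## 5. Conclusion and future directions

The Lipschitz assumption of [1] plays two roles. For identifying the limit, almost everywhere continuity suffices. For the basic coupling, the relevant quantity is the averaged modulus $\omega_g$, and the Dini integral gives the exact threshold over classes of bounded potentials.

Several questions remain. We have not treated the estimator at $\gamma=1$, nor extended section 3 to unbounded potentials. Our constants deteriorate with $\alpha_\star$ and are not intended for tuning. It would also be interesting to know whether Theorem 2.1 extends to Langevin and Hamiltonian proposals in function space.

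## 6. Proofs

### 6.1. Proofs of the results in section 2

Let $Q\psi(x)=\mathbb E\psi(\rho x+\sigma\xi_1)$. This operator is self-adjoint on $L^2(\mu_0)$ and has norm $\rho$ on functions of mean zero. Nelson's inequality [17] states that $\|Q\psi\|_{L^2}\le\|\psi\|_{L^{1+\rho^2}}$. By Hölder's inequality,
$$\|Q\psi\|_{L^2}\le\|\psi\|_{L^2}^{\vartheta}\quad\text{if }\|\psi\|_{L^1}\le1,\qquad\vartheta=\frac{2\rho^2}{1+\rho^2}<1.\tag{6.1}$$

Consider $X=X^j$, allowing $x_0$ to be random and independent of the noise. Let $\xi_0\sim\mu_0$ be independent of everything else. Let $\mathcal F_n$ be generated by $x_0$, $\xi_0$ and the noise up to time $n$. Write $J_n$ for the indicator that step $n$ is accepted, and put
$$J_0=1,\qquad K_n=J_1+\dots+J_n,\qquad p_n=A_j(X_n).$$

The *shadow* of $X$ starts at $V_0=\xi_0$. It moves to $V'_n=\rho V_{n-1}+\sigma\xi_n$ when $J_n=1$, and stays put otherwise. By induction,
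$$X_n=\Pi_j\big(V_n+\rho^{K_n}(x_0-\xi_0)\big).\tag{6.2}$$
Put $\alpha_n=\alpha(X_n,X'_{n+1})$ and $\hat\alpha_n=\alpha(V_n,V'_{n+1})$. Their conditional means given $\mathcal F_n$ are $p_n$ and $A(V_n)$. For bounded Borel $\psi$,
$$\mathbb E\psi(V_{n+1})-\mathbb EP\psi(V_n)=\mathbb E\big[(\alpha_n-\hat\alpha_n)(\psi(V'_{n+1})-\psi(V_n))\big].\tag{6.3}$$
A state entered at time $s$ is held until time $n$ with conditional probability $(1-p_s)^{n-s}$. Summing over $s$, we get for Borel $E$ and $\eta>0$ that
$$\mathbb P\big((X_n,V_n)\in E,\ p_n\ge\eta\big)\le\eta^{-1}\sup_s\mathbb P\big(J_s=1,\ (X_s,V_s)\in E\big).\tag{6.4}$$

The following lemma is the main tool.

**Lemma 6.1.** *There are $C,\kappa>0$ and numbers $e(k,n)$, all depending only on $\rho$, such that $e(k,n)\to0$ as $n\to\infty$ for each $k$, and such that for all Borel $B$ and $n\ge0$,*
$$\mathbb P(J_n=1,\ V_n\in B)\le C\mu_0(B)^\kappa,\qquad \mathbb P(J_n=1,\ K_n\le k)\le e(k,n).$$

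*Proof.* For $n\ge1$ with $J_n=1$, let $H_n$ be the holding time which ends at $n$, that is, $n$ minus the last $s<n$ with $J_s=1$. If $H_n>T$, the acceptance at $n$ follows $t=\lfloor T\rfloor$ rejections. Given $\mathcal F_{n-t-1}$, this has probability $(1-p)^tp\le1/(t+1)$, where $p=p_{n-t-1}$. Hence
$$\mathbb P(J_n=1,\ H_n>T)\le1/T.\tag{6.5}$$

Fix $b\in(1,2)$ with $b\vartheta<1$. For $T\ge2$ put $T_l=T^{b^l}$. Let $G_n(T)\in\mathcal F_n$ be the event that $J_n=1$ and that the holding times completed by time $n$, listed backwards, are at most $T_0,T_1,\dots$ respectively. The event $G_0(T)$ is certain.

Suppose that $J_n=1$ and that the first violation occurs at index $l\ge1$. The offending holding time then ends in $[n-lT_{l-1},n]$. A union bound and (6.5) give
$$\mathbb P(J_n=1,\ G_n(T)^c)\le\frac1T+\sum_{l\ge1}\frac{(l+1)T_{l-1}}{T_l}\le CT^{1-b}.\tag{6.6}$$
On $G_n(T)\cap\{K_n\le k\}$ we have $n\le T_0+\dots+T_{k-1}$. Since $T$ is arbitrary, (6.6) proves the second assertion.

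Let $m=1/(1-b\vartheta)$. We claim that the measure $\mathbb P(G_n(T),V_n\in\cdot)$ has a $\mu_0$-density $\phi_{n,T}$ with
$$\|\phi_{n,T}\|_{L^2}\le T^m\qquad\text{for all }T\ge2.$$
We use induction on $n$, starting from $\phi_{0,T}=1$. On $G_n(T)\cap\{H_n=t\}$, the event $G_{n-t}(T^b)$ occurs and $V_n=\rho V_{n-t}+\sigma\xi_n$. As $\xi_n$ is independent of $\mathcal F_{n-t}$, the density exists and
$$\phi_{n,T}\le\sum_{1\le t\le T\wedge n}Q\phi_{n-t,T^b}.$$
By (6.1), its norm is at most $T\cdot T^{bm\vartheta}=T^m$, which proves the claim.

The Cauchy–Schwarz inequality and (6.6) now give
$$\mathbb P(J_n=1,\ V_n\in B)\le T^m\mu_0(B)^{1/2}+CT^{1-b}.$$
Optimising over $T$ proves the first assertion, with $\kappa=(b-1)/(2(m+b-1))$. ∎

The next lemma is a standard comparison of Dirichlet forms; compare [22].

**Lemma 6.2.** *For $\psi\in L^2(\mu)$ we have $P^n\psi\to\mu(\psi)$ in $L^2(\mu)$. If $g$ is bounded, then*
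$$\|P^n\psi-\mu(\psi)\|_{L^2(\mu)}\le r^n\|\psi\|_{L^2(\mu)},\qquad r=1-\alpha_\star^3(1-\rho).$$

*Proof.* We have
$$\langle\psi,(I\mp P)\psi\rangle_\mu=\tfrac12\iint(\psi(x)\mp\psi(z))^2\,\mu(dx)P(x,dz).$$
If $P\psi=\pm\psi$, then $\psi(z)=\pm\psi(x)$ for $\mu_0(dx)Q(x,dz)$-almost every pair, because $\alpha>0$. Thus $Q\tanh\psi=\pm\tanh\psi$. It follows that $\psi$ is constant, and zero in the case of the minus sign. The spectral theorem gives the first assertion.

For bounded $g$ we have $\alpha_\star\mu_0\le\mu\le\alpha_\star^{-1}\mu_0$. Both quadratic forms are therefore at least $\alpha_\star^2(1-\rho)\operatorname{var}_{\mu_0}\psi\ge\alpha_\star^3(1-\rho)\operatorname{var}_\mu\psi$. ∎

*Proof of Theorem 2.1.* Start $X^\infty$ from an invariant probability measure $\nu$. Since $A>0$, we have $K_n\to\infty$ almost surely, so $X_n-V_n\to0$ by (6.2). By invariance, for $n\ge1$,
$$\mathbb P(J_n=1,\ X_n\in B)=\nu(B)-\int_B(1-A)\,d\nu=\int_BA\,d\nu.$$
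Let $B$ be compact and $\mu_0$-null, and let $B^\eta$ be its closed $\eta$-neighbourhood. Letting $n\to\infty$ in Lemma 6.1 gives
$$\int_BA\,d\nu\le C\mu_0(B^\eta)^\kappa,$$
which tends to zero with $\eta$. By inner regularity, $\nu\ll\mu_0$, and hence $\nu\ll\mu$. Lemma 6.2 then gives $\nu(\psi)=\nu(P^n\psi)\to\mu(\psi)$ for bounded $\psi$. ∎

*Proof of Theorem 2.3.* For $\mu_0$-almost every $x$, the potential is continuous at $x$ and almost surely at $\rho x+\sigma\xi_1$. For such $x$, dominated convergence shows that $x^{(i)}\to x$ implies $A_{j_i}(x^{(i)})\to A(x)>0$. By Skorokhod's representation, statement 1 implies statement 2.

Now assume statement 2, and suppress the dependence of the processes on $i$. Fix $L\ge0$ and put $n=a_i-L$. All limits below are as $i\to\infty$.

If $p_n\le\eta$, the chain moves during the next $L$ steps with probability at most $L\eta$. Thus $\mathbb P(p_n\le\eta)\le\mathbb P(p_{a_i}\le\eta)+L\eta$, and $1/p_n$ is tight. By (6.4) and Lemma 6.1,
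$$\mathbb P(V_n\in B,\ p_n\ge\eta)\le C\eta^{-1}\mu_0(B)^\kappa.\tag{6.7}$$
The laws of $V_n$ are therefore absolutely continuous with respect to $\mu_0$, uniformly in $i$. The same holds for $V'_{n+1}$, because $\mu_0(Q1_B>\eta)\le\mu_0(B)/\eta$. Moreover,
$$\mathbb P(K_n\le k,\ p_n\ge\eta)\le\eta^{-1}e(k+1,n+1),$$
so $K_n\to\infty$ in probability.

By uniform absolute continuity, $\Pi_{j_i}V_n-V_n\to0$ in probability. Then (6.2) shows that $X_n-V_n$ and $X'_{n+1}-V'_{n+1}$ tend to zero in probability. Assumption 2.2 says that $o_g(\cdot,h)\to0$ almost everywhere as $h\to0$. Using uniform absolute continuity again, we obtain $\mathbb E|\alpha_n-\hat\alpha_n|\to0$. In particular, $\mathbb E|p_n-A(V_n)|\to0$. Since this holds for each fixed $L$, iterating (6.3) gives, for bounded Borel $\chi$,
$$\mathbb E\chi(V_{a_i})-\mathbb EP^L\chi(V_{a_i-L})\to0.\tag{6.8}$$

The tightness of $1/p_{a_i-L}$ has not been shown to be uniform in $L$, so one more step is needed. Let $|\psi|\le1$, fix $M$, and put $\chi=\psi-P^M\psi$. The chain leaves $x$ within $M$ steps with probability at most $MA(x)$. Hence
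$$|P^L\chi|=|(I-P^M)P^L\psi|\le2MA.$$
Splitting according to whether $p_{a_i-L}<\eta$, and using (6.7) and (6.8), we find
$$\limsup_i|\mathbb E\chi(V_{a_i})|\le2M\eta+\eta+2C\eta^{-1}\mu_0(|P^L\chi|>\eta)^\kappa.$$
Since $\mu(\chi)=0$, the last term vanishes as $L\to\infty$ by Lemma 6.2. Letting $\eta\to0$ gives
$$\mathbb E\psi(V_{a_i})-\mathbb EP^M\psi(V_{a_i})\to0.$$
By Lemma 6.2 and uniform absolute continuity at time $a_i$, we have $\mathbb EP^M\psi(V_{a_i})\to\mu(\psi)$ as $M\to\infty$, uniformly in $i$. So $\mathbb E\psi(V_{a_i})\to\mu(\psi)$. As $X_{a_i}-V_{a_i}\to0$ in probability, statement 1 follows. ∎

*Proof of Corollary 2.4.* In the second case, $A_j$ is bounded below uniformly in $j$, because centred balls have positive prior mass.

In the first case, for every $\varepsilon>0$ we have $A_j(x)\ge c_\varepsilon e^{-\varepsilon\|x\|^2}$, uniformly in $j$. By (6.2), Lemma 6.1 and Fernique's theorem,
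$$\mathbb P(J_s=1,\ \|X_s\|>R)\le Ce^{-cR^2}.$$
Taking $\varepsilon$ small gives $\mathbb P(J_s=1,\ p_s\le\eta)\le C\eta^2$. By (6.4), $\mathbb P(\eta/2<p_n\le\eta)\le C\eta$, uniformly in $n$ and $j$. Summing over dyadic values of $\eta$ proves tightness. In both cases Theorem 2.3 applies. ∎

### 6.2. Proofs of the results in section 3

We bound the distance from $S$ to every other chain by a single scalar recursion.

Extend $S$ and its driving noise to a stationary process indexed by $\mathbb Z$. Suppose that $F,G\in[0,1]$, where $F$ depends on the history up to time $s$, and $G$ depends on $S_t$ and the noise after time $t\ge s$. By Lemma 6.2,
$$|\operatorname{cov}(F,G)|\le r^{t-s}.\tag{6.9}$$
In particular, the process is ergodic. Put
$$S'_n=\rho S_{n-1}+\sigma\xi_n,\quad W_n=\|S'_n-S_{n-1}\|,\quad I_n=1_{\{U_n\le\alpha_\star\}},\quad I(s,t)=\sum_{s<n\le t}I_n.$$
All chains accept when $I_n=1$. Define the events
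$$B_n(h)=\big\{I_n=0,\ |U_n-\alpha(S_{n-1},S'_n)|\le o_g(S_{n-1},3h)+o_g(S'_n,3h)\big\},$$
which increase with $h$. Outside $B_n(h)$, any chain whose state and proposal are within $2h$ of $S_{n-1}$ and $S'_n$ makes the same decision as $S$. The laws of $S_{n-1}$ and $S_n'$ are at most $\alpha_\star^{-1}\mu_0$, so
$$\mathbb P(B_n(h))\le C\omega_g(3h).\tag{6.10}$$

For $R>0$, let $\delta=\delta^{s,R}$ solve
$$\delta_s=R,\qquad\delta_n=\rho^{I_n}\delta_{n-1}+W_n1_{B_n(\delta_{n-1})}.$$
This is monotone in $R$. Call $n$ a *break* if $B_n(\delta_{n-1})$ occurs.

A joint acceptance multiplies $\|X^\infty-S\|$ by $\rho$, and a joint rejection preserves it. Different decisions increase it by at most $W_n$. By induction,
$$\|x_0-S_0\|\le R\quad\Longrightarrow\quad\|X_n^\infty-S_n\|\le\delta^{0,R}_n\ \text{ for all }n\ge0.\tag{6.11}$$
We also have
$$\delta_n^{0,R}\le R\rho^{I(0,n)}+M_n,\qquad M_n=\sum_{t\le n}\rho^{I(t,n)}W_t.\tag{6.12}$$
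The process $M$ is stationary. It has all moments by Minkowski's inequality, since $W_t$ is independent of $I(t,n)$. Write $c_\star=\alpha_\star\log(1/\rho)$.

**Lemma 6.3.** *Under (3.1), almost surely $n^{-1}\log\delta_n^{0,R}\to-c_\star$ for every $R>0$.*

*Proof.* By the strong law for $(I_n)$, it suffices to show that there are finitely many breaks.

Let $E_s(\eta)$ be the event that $B_n(\eta\rho^{I(s,n-1)})$ fails for all $n>s$. If $\delta_s\le\eta$ and $E_s(\eta)$ occurs, there is no break after $s$. Almost surely, $\sup_n\rho^{I(0,n-1)}e^{c_\star n/2}<\infty$. By (3.1), for each $K$,
$$\sum_{n\ge1}\omega_g(3\eta Ke^{-c_\star n/2})\to0\qquad\text{as }\eta\to0.$$
Together with (6.10), this shows that $\mathbb P(E_0(\eta))\to1$ as $\eta\to0$.

Consider the event
$$C_s=\{M_{s-k}\le R_0\}\cap\{I(s-k,s)=k\}\cap E_s\big(\rho^k(R_0+1)\big).$$
Given the middle event, $M_{s-k}$ keeps its law, and $S_s$ has law $\mu Q^k\le\alpha_\star^{-2}\mu$. The conditional probability that one of the other two events fails is thus at most
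$$\mathbb P(M_0>R_0)+\alpha_\star^{-2}\,\mathbb P\big(E_0(\rho^k(R_0+1))^c\big).$$
This is less than one if we choose first $R_0$ and then $k$ large. By ergodicity, $C_s$ occurs for infinitely many $s>0$. For all large such $s$, (6.12) gives $\delta_{s-k}\le R_0+1$, and there is no break after $s$. ∎

*Proof of Theorem 3.3.* Combine (6.11) with Lemma 6.3. ∎

The estimator requires bounds in expectation. Define
$$q_n=\mathbb P\big(\delta^{0,n}_n>e^{-c_\star n/4}\big),\qquad u_n=\mathbb E\big[1\wedge\delta_n^{0,n}\big].$$

**Lemma 6.4.** *If $\omega_g(h)\lesssim\log^{-\gamma}(1/h)$ with $\gamma>1$, then $q_n\lesssim n^{1-\gamma}$, and $u_n\lesssim n^{\varepsilon-\gamma}$ for every $\varepsilon>0$.*

*Proof.* Write $\delta=\delta^{0,n}$. By (6.12), the variables $\delta_{\lfloor n/2\rfloor}$ are tight. Monotonicity, stationarity and Lemma 6.3 therefore give $q_n\to0$.

Fix $m\ge2$, and put $\ell=\lfloor n/(4m)\rfloor$ and $h=e^{-c_\star\ell/4}$. Consider the windows $((2k-1)\ell,2k\ell]$ for $1\le k\le m$. By (6.12), outside an event of negligible probability, $\delta\le\ell$ at the start of each window. The recursion restarted from $\ell$ ends a window above $h$ with probability $q_\ell$. The windows are separated by $\ell$ steps, so (6.9) gives
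$$\mathbb P(\delta_s>h\text{ for all }s\le n/2)\le q_\ell^m+\text{negligible}.\tag{6.13}$$

Once $\delta\le h$, it has no further break unless some $B_t(h)$ occurs, and $\mathbb P(B_t(h))\le Cn^{-\gamma}$. Also, $\rho^{I(n/2,n)}\le e^{-c_\star n/4}$ outside an event of negligible probability. Taking $m=2$, we obtain
$$q_n\le q_{\lfloor n/8\rfloor}^2+Cn^{1-\gamma}.$$
Since $q_n\to0$, the numbers $y_n=n^{\gamma-1}q_n$ satisfy $y_n\le\frac12y_{\lfloor n/8\rfloor}+C$ for large $n$. They are therefore bounded.

Now choose $m$ with $m(\gamma-1)\ge\gamma$. By (6.13),
$$u_n\le Cn^{-\gamma}+\sum_{t=1}^n\mathbb E\big[(1\wedge\delta_n)1_{B_t(h)}\big].$$
Let $0<\varepsilon<1\wedge(\gamma-1)$. The terms with $n-t\le n^\varepsilon$ contribute $O(n^{\varepsilon-\gamma})$.

For any other $t$, put $k=\lfloor(n-t)/2\rfloor$. Outside an event of negligible probability, $\delta_{n-k}\le k$, and hence $\delta_n\le\delta_n^{n-k,k}$. By (6.9), the term is at most $Cn^{-\gamma}u_k$ plus a negligible error, uniformly in $t$. Thus
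$$u_n\le Cn^{-\gamma}\Big(n^\varepsilon+\sum_{k<n}u_k\Big).$$
The discrete Gronwall inequality gives $\sum_ku_k<\infty$. Substituting this back completes the proof. ∎

*Proof of Theorem 3.4.* At each level, compare both chains with a stationary chain driven by the same noise. With $\mathcal E_i=\|f(X^{j_i}_{a_i})-f(S_{a_i})\|_2$, we have
$$\|\Delta_i\|_2\le\mathcal E_i+\mathcal E_{i-1},\qquad|\mathbb Ef(X^{j_i}_{a_i})-\mu(f)|\le\mathcal E_i.$$
Suppose that $\mathcal E_i^2\lesssim2^{-b_1i}$ and $t_i\lesssim2^{b_0i}$, with $0\le b_0<b_1$. Then $\mathbb P(N\ge i)=2^{-bi}$, for $b_0<b<b_1$, satisfies (2.1) and gives finite expected cost. It remains to find such bounds.

In case 1, take $a_i=2^i$. The probability that $\|x_0-S_0\|>n$ is negligible. So (6.11) and Lemma 6.4 allow $b_0=1$ and any $b_1<\gamma$.

In case 2, take $n=a_i=i+\lceil2^{\varepsilon i}\rceil$, $j=2^i$ and $\tau=j^{1/2-a+\varepsilon}$, with $\varepsilon$ small. Discard the event that, for some $1\le t\le n$, either $B_t(\tau)$ occurs or
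$$\|(I-\Pi_j)S_{t-1}\|\vee\|(I-\Pi_j)S'_t\|>\tau.$$
By (6.10) and Gaussian moment bounds, this event has probability $O(n\tau^\beta)$.

Let $Y$ start at $x_0$ and move to $\rho Y_{t-1}+\sigma\xi_t$ whenever $X^j$ accepts, so that $X^j=\Pi_jY$. If $\|Y_{t-1}-S_{t-1}\|\le\delta_{t-1}$, the state and proposal of $X^j$ are within $2(\delta_{t-1}\vee\tau)$ of those of $S$. Since $B_t(\tau)$ fails, different decisions imply $B_t(\delta_{t-1})$. The induction for (6.11) therefore applies to $Y$.

Lemma 6.4 holds for every $\gamma$, so $q_n$ is negligible. For large $i$, we conclude that $\|X^j_n-S_n\|<2\tau$ outside an event of probability $O(n\tau^\beta)$. The assumption on $f$ gives $\mathcal E_i^2\lesssim n\tau^\beta$. We may thus take
$$b_0=\theta+\varepsilon,\qquad b_1=\beta(a-\tfrac12-\varepsilon)-\varepsilon,$$
and $b_0<b_1$ for small $\varepsilon$. ∎

### 6.3. Proofs of the results in section 4

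*Proof of Theorem 4.1.* For $b\ge2$, put
$$\Lambda_b=\exp(2^b),\qquad c_b=c\,\big(\omega(1/\Lambda_{b+1})-\omega(1/\Lambda_{b+2})\big),$$
with $c$ so small that $\sum c_b\le\frac14$. Divergence of the Dini integral gives $\sum2^b\omega(1/\Lambda_{b+1})=\infty$. Exchanging the order of summation gives $\sum2^bc_b=\infty$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, supported in $[1,4]$, and equal to one on $[\frac32,\frac72]$. Define
$$w(u)=1-\zeta(u)\Big(\tfrac14+\sum_bc_b\cos(\Lambda_bu^2)\Big)\in[\tfrac12,1],\qquad g(x)=-\log w(x_1).$$
Consider an increment of size $h$. The terms with $\Lambda_{b+1}\ge1/h$ have total amplitude $O(\omega(h))$. The others have $\Lambda_b<h^{-1/2}$ and contribute $O(\sqrt h)$. So $g$ has the required modulus.

For $0<|h|\le\frac12$ and every $b$,
$$\int_2^3|w(u+h)-w(u)|\,du\ge\frac{c_b}2-\frac C{\Lambda_b|h|}.\tag{6.14}$$
To see this, integrate the difference against $\cos(\Lambda_bu^2)$ and expand the products of cosines. One term is the constant $c_b/2$. All other phases have monotone derivative of absolute value at least $\Lambda_b|h|$, and integration by parts bounds their contribution.

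The decisions depend only on first coordinates, so regard the chains as real-valued and put $D_n=Y_n-X_n$. Equal decisions give $|D_n|\ge\rho|D_{n-1}|$. Different decisions give $D_n=Y'_n-X_{n-1}$ or $D_n=Y_{n-1}-X'_n$. Both variables have uniformly bounded conditional densities. Almost surely they never vanish, and by the Borel–Cantelli lemma they eventually exceed $e^{-n}$ in absolute value. Thus $|D_n|\ge e^{-Kn}$ eventually, where $K=1+\log(1/\rho)$.

Let $b(n)$ be the least $b\ge2$ with $2^b\ge(K+1)n$. Suppose that $X_n\in[-1,0]$ and $e^{-Kn}\le|D_n|\le\frac12$. Each chain then accepts a proposal $u$ with probability $w(u)$. By (6.14), with conditional probability at least
$$c\,c_{b(n)}-Ce^{-n},$$
the proposal $X'_{n+1}$ lies in $[2,3]$ and exactly one chain accepts. In that case $|D_{n+1}|\ge1$.

The one-dimensional chain $X$ is positive Harris recurrent [21]. By the ergodic theorem, for all large $b$ it visits $[-1,0]$ at least $c2^b$ times while $b(n)=b$. On the event that $|D_n|\le\frac12$ eventually, the conditional probabilities above therefore have infinite sum. Lévy's conditional Borel–Cantelli lemma gives $|D_n|\ge1$ infinitely often on this event, so the event is null. ∎

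For Theorem 4.2, we first construct a chain whose acceptance rate approaches its limit slowly.

**Lemma 6.5.** *In the setting of Theorem 4.2, there is a potential $0\le g\le1$ with the stated modulus such that the chain started at zero satisfies, for all large $n$,*
$$cn^{-\gamma}\le\mu(A)-\mathbb EA(X_n)\le Cn^{-\gamma}.$$

*Proof.* Define the seminorms
$$R_j(x)=\Big(j^{-1}\sum_{\ell\le j}x_\ell^2/\lambda_\ell\Big)^{1/2}\le j^a\|x\|.$$
Gaussian concentration gives $\mu_0(|R_j-1|>j^{-1/4})\le Ce^{-c\sqrt j}$. Given $\varepsilon>0$, choose $j_0$ such that
$$F=\{x:R_j(x)\ge1-j^{-1/4}\text{ for all }j\ge j_0\}$$
satisfies $\mu_0(F^c)\le\varepsilon^2$. Let $w(h)=\log^{-\gamma}(1/(h\wedge e^{-2}))$, with $w(0)=0$, and set
$$g(x)=\min(x_1^+,1)\,w(\operatorname{dist}(x,F)).$$
Since $w$ is concave, $|g(x)-g(y)|\le Cw(\|x-y\|)$. Here and below, $c$ and $C$ do not depend on $\varepsilon$ or $F$, and we use $e^{-1}$ in place of $\alpha_\star$.

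*The shadow has nearly the stationary acceptance rate.* The density $v_n$ of $V_n$ satisfies $v_{n+1}\le(1-\alpha_\star)v_n+Qv_n$. By (6.1) and induction,
$$\|v_n\|_{L^2}\le\alpha_\star^{-1/(1-\vartheta)}.$$
The same bound holds for the density of $V'_{n+1}$. As $K_n\ge I(0,n)$, equation (6.2) gives
$$|\alpha_n-\hat\alpha_n|\le Cn^{-\gamma}\tag{6.15}$$
outside an event of negligible probability.

Proposals in $F$ are always accepted, so $1-A\le Q1_{F^c}$. Thus $\psi=A-\mu(A)$ has $L^2(\mu)$ norm at most $C\varepsilon$. Sum (6.3) over the times $n/2\le t<n$, using the test function $P^{n-1-t}\psi$ at time $t$. Lemma 6.2, the density bounds and (6.15) give
$$|\mathbb E\hat\alpha_n-\mu(A)|\le C\varepsilon n^{-\gamma}+\text{negligible}.\tag{6.16}$$
Together with (6.15), this proves the upper bound.

*The chain accepts less often than this.* The proposal $X'_{n+1}$ is one of $2^n$ Gaussian variables, one for each pattern of earlier decisions. Each is distributed as $\sqrt{1-\rho^{2k}}\,\xi_1$ for some $k\le n+1$.

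Put $\eta=\rho^{2(n+1)}/8$ and $j=\lceil\eta^{-4}\rceil$. Outside an event of probability $2^nCe^{-c\sqrt j}$, which is negligible,
$$R_j(X'_{n+1})\le(1-4\eta)(1+\eta)\le1-3\eta.$$
For large $n$ we have $R_j\ge1-\eta$ on $F$. Hence $\operatorname{dist}(X'_{n+1},F)\ge2\eta j^{-a}\ge e^{-Cn}$.

With probability at least $c$, the first coordinate of $X_n$ lies in $[-1,0]$ and that of $X'_{n+1}$ is at least one. Indeed, $\|X_{n-1}\|$ is tight uniformly in $F$, step $n$ is accepted whenever $U_n\le\alpha_\star$, and $\xi_n,\xi_{n+1}$ are independent Gaussians. On this event, apart from the negligible exception, $g(X_n)=0$ and $g(X'_{n+1})\ge cn^{-\gamma}$. So $1-\alpha_n\ge cn^{-\gamma}$.

Finally, $\hat\alpha_n=1$ when $V'_{n+1}\in F$, which fails with probability at most $C\varepsilon$. Using (6.15) where it fails, we obtain
$$\mathbb E(\hat\alpha_n-\alpha_n)\ge(c-C\varepsilon)n^{-\gamma}-\text{negligible}.$$
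Combine this with (6.16) and take $\varepsilon$ small. ∎

*Proof of Theorem 4.2.* Take $g$ from Lemma 6.5. Choose $k\ge2$ such that $p=\frac12+\frac1k$ satisfies $\gamma p<\frac12$, and put
$$f(x)=(\operatorname{dist}(x_\ell,\mathbb Z))_{\ell\le k}.$$
The density of $f(\rho y+\sigma\xi_1)$ is bounded uniformly in $y$.

Let $(\tilde X,\tilde Y)$ be any coupling of $P(x,\cdot)$ and $P(y,\cdot)$. By symmetry, suppose that $\Gamma=A(y)-A(x)\ge0$. Then $\mathbb P(\tilde X=x,\ \tilde Y\ne y)\ge\Gamma$. For every $v\in\mathbb R^k$,
$$\mathbb P\big(\tilde Y\ne y,\ |f(x)-f(\tilde Y)-v|\le h\big)\le Ch^k.$$
Choosing $h$ with $Ch^k=\Gamma/2$ gives
$$\mathbb E|f(\tilde X)-f(\tilde Y)-v|^2\ge c\,|A(x)-A(y)|^{2p}.$$

Apply this conditionally to the last step of level $i\ge1$, with $v=\mathbb E\Delta_i$. Write $D(n)=\mu(A)-\mathbb EA(X_{n-1})$ and $\operatorname{var}\Delta_i=\mathbb E|\Delta_i-\mathbb E\Delta_i|^2$. Jensen's inequality gives
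$$\operatorname{var}\Delta_i\ge c\,|D(a_i)-D(a_{i-1})|^{2p}.$$

Conditioning on $N$ shows that $\mathbb E|Z|^2\ge\sum_i\operatorname{var}\Delta_i/\mathbb P(N\ge i)$. Suppose that both $\mathbb E|Z|^2$ and $\sum_ia_i\mathbb P(N\ge i)$ are finite. By the Cauchy–Schwarz inequality,
$$\sum_i\sqrt{a_i}\,|D(a_i)-D(a_{i-1})|^p<\infty.$$
Since $D(n)\to0$ and $p\le1$, Lemma 6.5 gives, for large $i$,
$$c\,a_i^{-\gamma p}\le D(a_i)^p\le\sum_{l>i}|D(a_l)-D(a_{l-1})|^p\le Ca_i^{-1/2}.$$
This contradicts $\gamma p<\frac12$. ∎
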